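\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Sample Bounds for Approximating the Makespan\\ via Weighted Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many weighted random samples are needed to approximate the optimal makespan of $n$ jobs on $m$ identical machines within a factor $1+\epsilon$, where $0<\epsilon\le 1$. The schemes of Fu, Huo and Zhao use $\tilde O(m^5\sqrt n/\epsilon^4)$ samples. For constant failure probability we reduce this to $O((\sqrt n+m\log m)/\epsilon)$, whether or not $n$ is known. The running time is linear in this bound, apart from one call to an approximation scheme on $O(m/\epsilon)$ jobs. The algorithm also returns a sketch schedule of $O(\min\{m/\epsilon,1/\epsilon^3\})$ numbers.

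For $n\ge 4m$ and $\epsilon<1$ we prove a matching lower bound. We also find the leading constant when there are many machines. If $\epsilon<1$ is fixed, $m\to\infty$ and $4m\le n=o(m^2\log^2 m)$, then the sample complexity is $(c(\epsilon)+o(1))\,m\ln m$, where $c(\epsilon)$ equals $1/\epsilon$ on $(0,\frac13)$, $3/(1+\epsilon)$ on $[\frac13,\frac12)$, and $2/(1+\epsilon)$ on $[\frac12,1)$. At ratio exactly $2$ the logarithm disappears: for $n\ge4m$ the sample complexity is $\Theta(\sqrt n+m)$.
\end{abstract}
\textbf{keywords:} sublinear time algorithms, makespan minimization, weighted random sampling, sample complexity

\section{Introduction}

An instance $I$ of the makespan minimization problem consists of $m$ identical machines and $n$ jobs with processing times $p_1,\dots,p_n\ge 0$. We write $P=\sum_j p_j$ and assume $P>0$. A schedule assigns each job to one machine. The load of a machine is the total processing time assigned to it, and the makespan is the largest load. The smallest possible makespan is denoted by $\OPT(I)$, or by $\OPT$. We call a number $T$ a \emph{$(1+\epsilon)$-approximation} if $\OPT\le T\le(1+\epsilon)\OPT$.

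We want to compute such a number while looking at as few jobs as possible. Uniform sampling is of little use here, because one job may determine the answer. We therefore work in the model of \citet{fhz26}.

\begin{definition}
Under \textbf{weighted random sampling}, an algorithm has access to the jobs only through independent samples. Each sample is the pair $(j,p_j)$ with probability $p_j/P$.
\end{definition}

The algorithm is given $m$, the accuracy $\epsilon$ and the allowed failure probability $\gamma$. It is not given $P$, and it may or may not be given $n$. In running times we charge unit cost for a sample, for an arithmetic operation (including rounding, roots and logarithms), and for a hash table operation. Space is measured in stored numbers.

\subsection{Related work}

The approximation of the makespan goes back to \citet{g69}, who already scheduled the largest jobs carefully and the other jobs greedily. \citet{hs87} gave a polynomial time approximation scheme for arbitrary $m$. The scheme of \citet{jkv20} takes $2^{\tilde O(1/\epsilon)}+O(n\log n)$ time. We write $A(N,m,\alpha)$ for the running time of any deterministic scheme $A$ that schedules at most $N$ jobs on $m$ machines within a factor $1+\alpha$ of the optimum.

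For $m=1$ our problem is the estimation of the sum $P$. \citet{mpx07} solved it with $\tilde O(\sqrt n/\epsilon^{7/2})$ weighted samples and proved an $\Omega(\sqrt n)$ lower bound. For constant failure probability, \citet{bt22} obtained the bound $\Theta(\sqrt n/\epsilon)$ when $n$ is known, and $O(\sqrt n/\epsilon+\log n/\epsilon^2)$ when it is not. \citet{bmp26} gave bounds in terms of the $\ell_2$ norm of the sampling distribution. \citet{bbs09} used $\tilde O(\sqrt n\cdot\mathrm{poly}(1/\epsilon))$ weighted samples in an asymptotic approximation scheme for bin packing, which also outputs a small template of a packing.

The closest work is that of \citet{fhz26}. They give two approximation schemes for the makespan, one for known $n$ and one for unknown $n$. Each draws $\tilde O(m^5\sqrt n/\epsilon^4)$ samples and calls $A$ on $O(m/\epsilon)$ jobs with accuracy $\Theta(\epsilon)$. Each also returns a \emph{sketch schedule} of size $O(\frac{m^2}{\epsilon^2}\log\frac{nm}{\epsilon})$, which can be expanded into a schedule of makespan at most $(1+3\epsilon)\OPT$ once all jobs are read. Their bound is sublinear only when $m$ is below $n^{1/10}$. The lower bound they record is the $\Omega(\sqrt n)$ bound for sums, and we know of no earlier lower bound that grows with $m$.

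\subsection{New contribution}

Throughout, $0<\epsilon\le1$ and $0<\gamma\le\frac13$, and all constants hidden by $O$ and $\Theta$ are absolute. Put
\[
L=\ln\frac1\gamma>1,\qquad \Phi=\frac{\sqrt{nL}+m\ln(m/\gamma)}{\epsilon}.
\]
For constant $\gamma$ we have $\Phi=\Theta((\sqrt n+m\log m)/\epsilon)$. Our first result improves both main theorems of \citet{fhz26}.

\begin{theorem}\label{thm:alg}
There is an algorithm that is not given $n$ and, with probability at least $1-\gamma$, does all of the following. It draws $O(\Phi)$ weighted samples and runs in time $O(\Phi)+A(h,m,\epsilon/5)$, where $h=\min\{n,\lfloor10m/\epsilon\rfloor\}$. It returns a $(1+\epsilon)$-approximation $T$. It also returns a sketch schedule of size $O(\min\{m/\epsilon,1/\epsilon^3\})$, from which one pass over the jobs produces a schedule of makespan at most $T$. If $n$ is known, all samples can be drawn in a single round.
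\end{theorem}

With the scheme of \citet{jkv20}, the total time is $O(\Phi)+2^{\tilde O(1/\epsilon)}$. For fixed $\epsilon$ and $\gamma$, this is sublinear whenever $m\log m=o(n)$.

Our second result shows that the sample bound is optimal, and then refines it. Let $Q=Q(n,m,\epsilon,\gamma)$ be the least $s$ such that some algorithm, given $n$ and drawing $s$ samples, returns a $(1+\epsilon)$-approximation with probability at least $1-\gamma$ on every instance with $n$ jobs and $m$ machines. Running time is not restricted in this definition. Let
\[
c(\epsilon)=
\begin{cases}
1/\epsilon & \text{if } 0<\epsilon<\frac13,\\
3/(1+\epsilon) & \text{if } \frac13\le\epsilon<\frac12,\\
2/(1+\epsilon) & \text{if } \frac12\le\epsilon<1,\\
0 & \text{if } \epsilon=1,
\end{cases}
\qquad
M=c(\epsilon)\,m\ln\min\Big\{n,\frac m\epsilon\Big\},
\qquad
\Delta=\frac{\sqrt{nL}+mL}{\epsilon}.
\]

\begin{theorem}\label{thm:tight}
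There is an absolute constant $C$ such that, for all $n\ge4m$, $0<\epsilon\le1$ and $0<\gamma\le\frac13$,
\[
\max\Big\{M-\frac{3m}{\epsilon},\ \frac{\Delta}{C}\Big\}\ \le\ Q\ \le\ M+C\Delta .
\]
In particular, for $n\ge 4m$:
\begin{enumerate}[(i)]
\item if $\epsilon<1$, then $Q=\Theta(\Phi)$;
\item if $\epsilon=1$, then $Q=\Theta(\sqrt{nL}+mL)$;
\item if $\epsilon<1$ and $\gamma$ are fixed, $m\to\infty$ and $n=o(m^2\log^2m)$, then $Q=(c(\epsilon)+o(1))\,m\ln m$.
\end{enumerate}
\end{theorem}

The coefficient of $m\ln m$ thus has three jumps. It falls from $3$ to $\frac94$ at approximation ratio $\frac43$, from $2$ to $\frac43$ at ratio $\frac32$, and from $1$ to $0$ at ratio $2$. The algorithm behind Theorem~\ref{thm:tight} solves an instance of at most $2m/\epsilon$ jobs exactly. If it calls $A$ with accuracy $\alpha$ instead, the same samples give the ratio $(1+\epsilon)(1+\alpha)$.

We keep the two-step plan of \citet{fhz26}: build a sketch of the input, then schedule its large jobs. Their sketch estimates the number of jobs in each size class with relative error $O(\epsilon/m)$, which causes the factor $m^5$. Our sketch holds only the sampled jobs and one estimate of $P$. The large jobs are found by coupon collecting, and the small jobs matter only through $P$. For known $n$ and constant $\gamma$, this observation and the estimator of \citet{bt22} already give the order of the sample bound. The exact coefficient needs a further idea. For $\epsilon\ge\frac13$, an optimal algorithm stops while some large jobs may still be missing, and an exchange argument shows that these jobs can be absorbed by machines that hold sampled jobs of similar size. The lower bounds show that these exchanges are the best possible.

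Section~\ref{sec:frame} defines the sketch and derives the approximate value and the sketch schedule from it. Section~\ref{sec:sketch} computes the sketch and proves Theorem~\ref{thm:alg}. Section~\ref{sec:lower} proves the lower bounds and Theorem~\ref{thm:tight}. Section~\ref{sec:related} treats machines with different speeds, and Section~\ref{sec:concl} concludes.

\section{Definitions and Framework of the Algorithms}\label{sec:frame}

\subsection{Definitions}

A \emph{sketch} of $I$ is a pair $(S,\tilde P)$, where $S$ is a set of jobs, listed with their processing times, and $\tilde P$ is an estimate of $P$. A job outside $S$ is \emph{missing}. Let
\[
\theta=\theta(\epsilon)=
\begin{cases}
\epsilon & \text{if } 0<\epsilon<\frac13,\\
(1+\epsilon)/3 & \text{if } \frac13\le\epsilon<\frac12,\\
(1+\epsilon)/2 & \text{if } \frac12\le\epsilon\le1,
\end{cases}
\qquad\qquad B_0=\frac{\OPT}{1+\epsilon}.
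\]
Then $\epsilon\le\theta\le\min\{1,\frac32\epsilon\}$, and $c(\epsilon)=1/\theta$ for $\epsilon<1$.

Fix a slack parameter $\xi\in(0,\frac12]$. Job $j$ is \emph{heavy} if $p_j\ge(1-\xi)\theta P/m$, and it is \emph{critical} if $\epsilon B_0<p_j<\theta B_0$. Neither notion depends on the samples, and both are used only in the analysis.

\begin{definition}\label{def:sketch}
A sketch $(S,\tilde P)$ is an \emph{$(\epsilon,\xi)$-sketch} of $I$ if the following conditions hold.
\begin{enumerate}[1.]
\item $\tilde P\le P\le(1+\xi\epsilon/2)\tilde P$.
\item If $\epsilon<1$, no heavy job is missing. If $\epsilon=1$ and some job is heavy, then $S$ contains a job of maximum processing time.
\item If $\epsilon\ge\frac13$, then at most $m/2$ of the jobs with $p_j\ge P/(6m)$ are missing, and at most one fifth of the critical jobs are missing.
\end{enumerate}
\end{definition}

\subsection{The Framework}

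All our algorithms have the following form.

\medskip
\noindent\textbf{Main Algorithm}

Input: $m$, $\epsilon$, $\xi$, $\gamma$, and sample access to $I$
\begin{enumerate}[1.]
\item Compute an $(\epsilon,\xi)$-sketch $(S,\tilde P)$.
\item Let $x=(1-\xi/2)\,\epsilon\tilde P/m$ and $J=\{j\in S: p_j>x\}$. Schedule $J$, and compute the output from this schedule and $\tilde P$.
\end{enumerate}

A job of $I$ is \emph{large} if $p_j>x$ and \emph{small} otherwise. Thus $J$ consists of the large jobs that are not missing.

\begin{proposition}\label{prop:x}
For every $(\epsilon,\xi)$-sketch:
\begin{enumerate}[(a)]
\item $x\ge(1-\xi)\epsilon P/m$, and hence there are at most $2m/\epsilon$ large jobs;
\item $P/m+x\le(1+\epsilon)\tilde P/m$;
\item if $\epsilon<\frac13$, no large job is missing.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from Condition~1 and $(1-\xi/2)/(1+\xi/2)\ge1-\xi\ge\frac12$. Part (b) follows by adding the definition of $x$ to $P/m\le(1+\xi\epsilon/2)\tilde P/m$. If $\epsilon<\frac13$, then $\theta=\epsilon$, so every large job is heavy by (a). Condition~2 then gives (c).
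\end{proof}

\subsection{Approximating the Makespan from a Sketch}

Let $\OPT(J)$ be the optimal makespan of the jobs in $J$ on $m$ machines, with $\OPT(\emptyset)=0$.

\begin{theorem}\label{thm:value}
For every $(\epsilon,\xi)$-sketch, the number $T=(1+\epsilon)\max\{\OPT(J),\tilde P/m\}$ is a $(1+\epsilon)$-approximation.
\end{theorem}

\begin{proof}
Both $\OPT(J)$ and $\tilde P/m$ are at most $\OPT$, so $T\le(1+\epsilon)\OPT$. Suppose that $T<\OPT$. This means that
\begin{equation}\label{eq:contra}
\OPT(J)<B_0\qquad\text{and}\qquad \tilde P/m<B_0 .
\end{equation}
Starting from an optimal schedule of $J$, we build a schedule of all jobs in which every load is less than $(1+\epsilon)B_0=\OPT$. This is a contradiction.

We first insert the missing large jobs. By Proposition~\ref{prop:x}(c) there are none when $\epsilon<\frac13$, so assume $\epsilon\ge\frac13$ for this step. By \eqref{eq:contra} we have $x<\epsilon B_0$, so critical jobs are large.

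No missing job has $p_j\ge\theta B_0$. Indeed, a job of this size is heavy, because $B_0>\tilde P/m\ge(1-\xi)P/m$. For $\epsilon<1$ it therefore belongs to $S$. For $\epsilon=1$ no such job exists at all: otherwise Condition~2 would put a job of size at least $B_0>x$ into $J$, contrary to \eqref{eq:contra}.

So each missing large job is critical or has size at most $\epsilon B_0$. Let $k$ and $k'$ be the numbers of missing large jobs of these two kinds. By Proposition~\ref{prop:x}(a), large jobs have size at least $P/(6m)$. Condition~3 now shows that $k+k'\le m/2$ and that $J$ contains at least $4k$ critical jobs. A critical job has size more than $B_0/3$, so each machine holds at most two of them. Hence we can choose $k$ disjoint pairs of machines in which every machine holds a critical job.

Give each missing critical job $j$ its own pair. Let $j_1$ and $j_2$ be critical jobs on the first and the second machine of the pair. Apart from $j_1$ or $j_2$, each of the two machines has load less than $(1-\epsilon)B_0$. We consider two cases.
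\begin{enumerate}[(1)]
\item $\frac13\le\epsilon<\frac12$. Put $j,j_1,j_2$ on the first machine and all other jobs of the pair on the second. The first load is less than $3\theta B_0=(1+\epsilon)B_0$. The second is less than $2(1-\epsilon)B_0\le(1+\epsilon)B_0$.
\item $\epsilon\ge\frac12$. Put $j,j_1$ on the first machine and all other jobs of the pair on the second. The first load is less than $2\theta B_0=(1+\epsilon)B_0$. The second is less than $(2-\epsilon)B_0\le(1+\epsilon)B_0$.
\end{enumerate}
There remain $m-2k\ge k'$ untouched machines. Put each of the other $k'$ missing large jobs on a different one of them. All loads are still less than $(1+\epsilon)B_0$.

Finally, for any $\epsilon$, add the small jobs one at a time, each to a least loaded machine. That machine has load at most $P/m$. By Proposition~\ref{prop:x}(b) and \eqref{eq:contra}, its new load is at most $P/m+x<(1+\epsilon)B_0$.
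\end{proof}

If $\OPT(J)$ is replaced by the makespan that $A$ finds with accuracy $\alpha$, then $T$ does not decrease, and it grows by a factor of at most $1+\alpha$.

\subsection{Sketch Schedule}

A sketch schedule is a short description from which a full schedule can be built later. The one in \citet{fhz26} keeps a counter for every machine and every size class. We omit the machines and record only rounded time intervals, much as in the arc-flow model of bin packing \citep{vdc99}.

\begin{definition}
A \emph{slot} is a half-open time interval. A \emph{sketch schedule} consists of two numbers $\delta$ and $B$ and a list of distinct slots, each with a multiplicity.
\end{definition}

Given $\delta$ and $B$, a job is \emph{long} if $p_j>\delta B$ and \emph{short} otherwise. For a long job $j$, let $g_j$ be the largest number of the form $2^i\delta^2B$, with $i\ge0$ an integer, that is at most $\delta p_j$. Let $\bar p_j=g_j\lceil p_j/g_j\rceil$. Then
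\begin{equation}\label{eq:round}
p_j\le\bar p_j\le p_j+g_j\le(1+\delta)p_j\qquad\text{and}\qquad p_j/g_j<2/\delta .
\end{equation}

\noindent\textbf{Slot-Algorithm}

Input: $m$, $\delta=\epsilon/5$, and a $(\delta,\frac12)$-sketch, with $x$ and $J$ defined using $\delta$ in place of $\epsilon$

Output: a number $T$ and a sketch schedule
\begin{enumerate}[1.]
\item Run $A$ on $J$ with accuracy $\delta$. Let $T_0$ be the resulting makespan. Let $a_j$ be the start time of job $j$ when each machine runs its jobs without idle time.
\item Let $B=\max\{T_0,\tilde P/m\}$ and $T=((1+\delta)^2+\delta)B$.
\item For each long job $j\in J$, create a slot of length $\bar p_j$. It starts at the least multiple of $g_j$ that is at least $(1+2\delta)a_j$.
\item Return $T$, together with $\delta$, $B$ and the distinct slots with their multiplicities.
\end{enumerate}

\begin{theorem}\label{thm:slots}
The Slot-Algorithm runs in time $O(|S|+m)+A(h,m,\epsilon/5)$, where $h=\min\{n,\lfloor 10m/\epsilon\rfloor\}$. Its sketch schedule has size $O(\min\{m/\epsilon,1/\epsilon^3\})$. Given this sketch schedule and the jobs in any order, one can assign each job as it is read and obtain a makespan of at most $T$. Moreover, $T$ is a $(1+\epsilon)$-approximation.
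\end{theorem}

\begin{proof}
Since $\delta<\frac13$, Proposition~\ref{prop:x} shows that $J$ contains all large jobs and that $|J|\le h$. This gives the running time. As $x\le\delta B$, every long job of $I$ lies in $J$ and has a slot.

By \eqref{eq:round}, $g_j+\bar p_j\le(1+2\delta)p_j$. So the slot of $j$ lies inside $[(1+2\delta)a_j,(1+2\delta)(a_j+p_j))$. Hence all slots lie in $[0,(1+2\delta)B)$, and no point lies in more than $m$ slots, counted with multiplicity.

There are at most $h$ slots. For each $i$, the jobs with $g_j=2^i\delta^2B$ produce at most $\lceil2/\delta\rceil$ different lengths and at most $(1+2\delta)/(2^i\delta^2)$ different starting points. Summing over $i\ge0$ gives $O(1/\delta^3)$ distinct slots.

To build a schedule, go through the slots in order of their starting points, and give each to a machine whose earlier slots have ended. Such a machine exists because no point lies in more than $m$ slots. Give each machine a counter, initially equal to the total length of its slots. This is at most $(1+2\delta)B\le T$.

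Now read the jobs. A long job $j$ takes any unused slot of length $\bar p_j$. One is available, since each long job created a slot of its own rounded length. A short job goes to the first machine whose counter is at most $(1+\delta)^2B$, and its size is added to that counter. Such a machine exists, since the counters always sum to at most $(1+\delta)P\le(1+\delta)^2mB$. In the end every counter is at most $(1+\delta)^2B+\delta B=T$, and every load is at most the corresponding counter.

In particular, $\OPT\le T$. On the other hand, $B\le(1+\delta)\OPT$ and $\delta\le\frac15$, so
\[
T\le(1+4\delta+4\delta^2+\delta^3)\OPT\le(1+5\delta)\OPT=(1+\epsilon)\OPT .\qedhere
\]
\end{proof}

The counters only grow, so the search for a machine never moves backwards. The expansion therefore takes $O(n+m+h\log h)$ time.

\section{Computing the Sketch from Weighted Samples}\label{sec:sketch}

\subsection{Preliminaries}

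We use the following standard facts.

\medskip\noindent\textbf{Bernstein's inequality.} If $\tilde q$ is the average of $K$ independent $0$-$1$ variables with mean $q$, then for $t>0$,
\[
\Pr(|\tilde q-q|>t)\le2\exp\Big(-\frac{Kt^2}{2q(1-q)+2t/3}\Big).
\]

\noindent\textbf{Ville's inequality.} A nonnegative supermartingale that starts at $1$ ever exceeds $e^{\ell}$ with probability at most $e^{-\ell}$.

\medskip\noindent\textbf{Poisson tail bound.} A Poisson variable with mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

\medskip
A sample is a \emph{repeat} if its job occurred in an earlier sample. The first lemma is a form of the birthday paradox for arbitrary weights.

\begin{lemma}\label{lem:birthday}
Let $\nu\ge n$ and $0<\kappa\le\nu$. With probability at least $1-2e^{-\kappa}$, the first $\lfloor32\sqrt{\nu\kappa}\rfloor$ samples contain at least $\kappa$ repeats.
\end{lemma}

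\begin{proof}
Let $\mu=16\sqrt{\nu\kappa}$. Take a prefix of the sample sequence whose length is an independent Poisson variable with mean $\mu$, and let $R$ be the number of repeats in it. The numbers $N_j$ of occurrences of the jobs are independent Poisson variables with means $\mu p_j/P$, and $R=\sum_j\max\{N_j-1,0\}$. A direct computation gives
\[
\ln\E[2^{-R}]=\sum_j f(\mu p_j/P),\qquad f(y)=\ln\big(1-(1-e^{-y/2})^2\big)=-\tfrac y2+\ln(2-e^{-y/2}).
\]
The function $f$ is concave and $f(0)=0$, so $f(y)/y$ is nonincreasing. For $0\le y\le2$ we have $1-e^{-y/2}\ge y/4$, and hence $f(y)\le-y^2/16$. Since $\mu/(8\nu)\le2$, Jensen's inequality gives
\[
\ln\E[2^{-R}]\le nf(\mu/n)\le8\nu f\big(\mu/(8\nu)\big)\le-\frac{\mu^2}{128\nu}=-2\kappa .
\]
By Markov's inequality, $\Pr(R<\kappa)\le2^\kappa e^{-2\kappa}\le e^{-\kappa}$. The prefix is longer than $2\mu$ with probability at most $e^{-\mu/3}\le e^{-\kappa}$.
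\end{proof}

\begin{lemma}\label{lem:odds}
Fix $\omega,\ell>0$. Let $X_1,X_2,\dots$ be $0$-$1$ variables adapted to a filtration, and let $H_t=X_1+\dots+X_t$. Call step $t$ admissible if $\Pr(X_t=0\mid\text{past})\ge\omega\Pr(X_t=1\mid\text{past})$. With probability at least $1-e^{-\ell}$, every $t$ for which steps $1,\dots,t$ are admissible satisfies
\[
\omega(H_t-4\ell)\le4(t-H_t+\ell).
\]
\end{lemma}

\begin{proof}
Let $b=1/(2+2\omega)$ and $a=\omega b$. Both are at most $\frac12$. The process $(1+a)^{H_t}(1-b)^{t-H_t}$, stopped just before the first step that is not admissible, is a supermartingale. By Ville's inequality it stays at most $e^\ell$ with probability at least $1-e^{-\ell}$. Since $\ln(1+a)\ge a/2$ and $\ln(1-b)\ge-2b$, we then have $aH_t/2-2b(t-H_t)\le\ell$. Multiplying by $4(1+\omega)$ gives the claim.
\end{proof}

\subsection{Estimating the Total Processing Time}

We need a sum estimator that works for unknown $n$ and small $\gamma$, and we include one with a proof. It uses the classical capture--recapture method, which \citet{bmp26} also apply to weighted sums: mark a set $U$ of jobs, estimate the probability of hitting $U$, and divide the total size of $U$ by this estimate. As in \citet{dklr00}, a pilot sample determines the size of the final sample. Each step below reads new samples.

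\medskip
\noindent\textbf{Sum-Algorithm}

Input: $\eta\in(0,\frac18]$ and $\gamma$; let $\ell=\ln(14/\gamma)$, $\kappa=\ell/\eta^2$ and $r=\lceil\ell/\eta\rceil$

Output: an estimate $\tilde P$ of $P$
\begin{enumerate}[1.]
\item Read samples until the number $R$ of repeats and the number $D$ of distinct jobs satisfy $R\ge\min\{\kappa,\sqrt{\kappa(D+\ell)}\}$. Let $U$ be the set of jobs seen, and let $p(U)$ be their total size.
\item Read samples until $r$ of them fall in $U$. Let $Y$ be the number that fall outside $U$, and let $\tilde\omega=8(Y+\ell)/r$.
\item Read $\lceil3\kappa\tilde\omega\rceil$ samples, and let $\tilde q$ be the fraction that fall in $U$. Return $\tilde P=(1-\eta)p(U)/\tilde q$, or $p(U)$ if $\tilde q=0$.
\end{enumerate}

\begin{lemma}\label{lem:sum}
With probability at least $1-\gamma/2$, the Sum-Algorithm reads $O((\sqrt{nL}+L)/\eta)$ samples and $\tilde P\le P\le(1+3\eta)\tilde P$.
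\end{lemma}

\begin{proof}
Let $\nu=n+\ell$, $q=p(U)/P$ and $\omega=(1-q)/q$. We show that each step reads $O(\sqrt{\nu\kappa})$ samples, which is the claimed order.

\emph{Step 1.} If $\nu<\kappa$, this step reads at most $n+\sqrt{\nu\kappa}+1\le3\sqrt{\nu\kappa}$ samples. Otherwise Lemma~\ref{lem:birthday} applies. In both cases the step reads at most $32\sqrt{\nu\kappa}$ samples, except with probability $2e^{-\ell}$. At its end we then have $D+\ell\le\min\{\nu,33\sqrt{\nu\kappa}\}$. We also have $R\ge\sqrt{\kappa\ell}\ge8\ell$.

Apply Lemma~\ref{lem:odds} to the indicators of repeats, with the fixed parameter $\omega_0=300\sqrt{\nu/\kappa}$, and suppose that its conclusion holds. The set of jobs seen only grows. So if $\omega\ge\omega_0$, all steps were admissible, and
\[
\omega_0\le\frac{8(D+\ell)}{R}\le8\max\Big\{\frac{D+\ell}{\kappa},\sqrt{\frac{D+\ell}{\kappa}}\Big\}\le264\sqrt{\nu/\kappa},
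\]
which is false. Thus, except with total probability $3e^{-\ell}$, Step~1 meets the sample bound and $\omega<300\sqrt{\nu/\kappa}$.

\emph{Step 2.} Condition on $U$. If $\omega>0$, apply Lemma~\ref{lem:odds} to the indicators of hitting $U$ with parameter $\omega$, and to their complements with parameter $1/\omega$. Since $r\ge8\ell$, except with probability $2e^{-\ell}$ we obtain
\[
\omega\le\tilde\omega\qquad\text{and}\qquad Y\le4\ell+5\omega r .
\]
Both inequalities are trivial if $\omega=0$. Since $\ell/\eta\le r\le2\ell/\eta$, we get $4\eta\le\tilde\omega\le40(\omega+\eta)$. Now $\eta\le\sqrt{\nu/\kappa}$ and $r\le\min\{\kappa,2\sqrt{\nu\kappa}\}$. Hence $r+Y$ and $\kappa\tilde\omega$ are both $O(\sqrt{\nu\kappa})$.

\emph{Step 3.} Condition on the first two steps. We have $2\omega+\frac23\eta(1+\omega)\le3\tilde\omega$, so Bernstein's inequality gives
\[
\Pr(|\tilde q-q|>\eta q)\le2\exp\Big(-\frac{3\kappa\tilde\omega\,\eta^2}{2\omega+\frac23\eta(1+\omega)}\Big)\le2e^{-\ell}.
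\]
If $|\tilde q-q|\le\eta q$, then $\tilde P\le P\le\frac{1+\eta}{1-\eta}\tilde P\le(1+3\eta)\tilde P$. The total failure probability is at most $7e^{-\ell}=\gamma/2$.
\end{proof}

\subsection{The Sketch When \texorpdfstring{$n$}{n} is Unknown}

The next algorithm uses one sequence of samples twice: to collect jobs, and to estimate $P$. The number of samples drawn is therefore the larger of the two costs and not their sum. The two parts are combined by a union bound, so their dependence does no harm.

\medskip
\noindent\textbf{Collect-Algorithm}

Input: $m$, $\epsilon$, $\xi\in(0,\frac12]$ and $\gamma$

Output: a sketch $(S,\tilde P)$
\begin{enumerate}[1.]
\item Let $\pi=(1-\xi)\theta/m$ and $K_0=\lceil\frac6\pi\ln\frac{40}\gamma\rceil$. Let $D_0$ be the number of distinct jobs among the first $K_0$ samples, and let $\tilde N=\min\{2D_0,1/\pi\}$.
\item Let $K=K_0+\lceil\frac1\pi\ln\tilde N\rceil$ if $\epsilon<1$, and let $K=K_0$ if $\epsilon=1$. Let $S$ be the set of jobs among the first $K$ samples.
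\item Obtain $\tilde P$ by running the Sum-Algorithm with $\eta=\xi\epsilon/6$ on the same sample sequence, from its beginning.
\end{enumerate}

\begin{lemma}\label{lem:collect}
With probability at least $1-\gamma/2$, the set $S$ satisfies Conditions 2 and 3 of Definition~\ref{def:sketch}.
\end{lemma}

\begin{proof}
A job with $p_j\ge\pi P/6$ is absent from the first $K_0$ samples with probability at most $e^{-\pi K_0/6}\le\gamma/40$. Let $W$ be a fixed set of such jobs, and let $a>0$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pr\big(\text{more than $|W|/a$ jobs of $W$ are absent from the first $K_0$ samples}\big)\le a\gamma/40 .
\end{equation}

For Condition~3, let $\epsilon\ge\frac13$ and note that $\pi\le1/m$. There are at most $6m$ jobs with $p_j\ge P/(6m)$, and we apply \eqref{eq:markov} to them with $a=12$. Since $B_0\ge P/(2m)$, every critical job has $p_j\ge P/(6m)$, and we apply \eqref{eq:markov} to the critical jobs with $a=5$. So Condition~3 fails with probability at most $17\gamma/40$.

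For Condition~2, let $N$ be the number of heavy jobs. These are the jobs with $p_j\ge\pi P$, so $N\le1/\pi$. We may assume $N\ge1$. If $\epsilon=1$, a fixed job of maximum size is missing with probability at most $\gamma/40$. Now let $\epsilon<1$. By \eqref{eq:markov} with $a=2$, we have $\tilde N\ge N$ except with probability $2\gamma/40$. In that case $K$ is at least the fixed number $K_1=K_0+\lceil\frac1\pi\ln N\rceil$. Some heavy job is absent from the first $K_1$ samples with probability at most $Ne^{-\pi K_1}\le\gamma/40$. So Condition~2 fails with probability at most $3\gamma/40$.
\end{proof}

\begin{theorem}\label{thm:sketch}
There is an absolute constant $C_0$ such that, with probability at least $1-\gamma$, the Collect-Algorithm returns an $(\epsilon,\xi)$-sketch and draws at most
\[
\max\{(1+2\xi)M+C_0\Delta,\ \ C_0\Delta/\xi\}
\]
samples. Its running time is linear in the number of samples.
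\end{theorem}

\begin{proof}
Lemmas~\ref{lem:sum} and~\ref{lem:collect} give the three conditions, and Lemma~\ref{lem:sum} shows that Step~3 reads $O(\Delta/\xi)$ samples. Since $1/\pi\le2m/\epsilon$, we have $K_0=O(mL/\epsilon)$ and $\tilde N\le2\min\{n,m/\epsilon\}$. For $\epsilon<1$ we also have $1/\pi\le(1+2\xi)c(\epsilon)m$. Hence $K\le(1+2\xi)M+O(mL/\epsilon)$ for every $\epsilon\le1$. Each sample costs $O(1)$ operations.
\end{proof}

To compare this bound with $\Phi$, observe that
\begin{equation}\label{eq:logn}
m\ln n=2m\ln m+2m\ln(\sqrt n/m)\le2m\ln m+2\sqrt n .
\end{equation}
Since $c(\epsilon)\le1/\epsilon$, it follows that $M+\Delta=O(\Phi)$. We can now prove the first main result.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:alg}}]
Run the Collect-Algorithm with accuracy $\epsilon/5$ and $\xi=\frac12$. It does not use $n$. By Theorem~\ref{thm:sketch} and \eqref{eq:logn}, with probability at least $1-\gamma$ it returns an $(\epsilon/5,\frac12)$-sketch using $O(\Phi)$ samples and time. Then run the Slot-Algorithm. Theorem~\ref{thm:slots} gives the remaining guarantees.

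If $n$ is known, the sample bound can be computed in advance. We draw that many samples in one round and run the algorithm on them, reporting failure if they run out. This event is already included in the failure probability $\gamma$.
\end{proof}

By \eqref{eq:logn} we also have $h\log h=O(\Phi)$. This gives the running time $O(\Phi)+2^{\tilde O(1/\epsilon)}$ stated in the introduction.

\subsection{The Sketch When \texorpdfstring{$n$}{n} is Known}

When $n$ is known, we can choose $\xi$ to balance the two costs in Theorem~\ref{thm:sketch}.

\begin{theorem}\label{thm:upper}
For all $n,m\ge1$ we have $Q\le M+3C_0\Delta$.
\end{theorem}

\begin{proof}
Let $\xi=C_0\Delta/(M+2C_0\Delta)\le\frac12$. Then $C_0\Delta/\xi=M+2C_0\Delta$ and $2\xi M\le2C_0\Delta$. So the bound in Theorem~\ref{thm:sketch} is at most $M+3C_0\Delta$. Draw $\lfloor M+3C_0\Delta\rfloor$ samples and run the Collect-Algorithm on them. Then return the number $T$ of Theorem~\ref{thm:value}.
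\end{proof}

\section{Lower Bounds on the Number of Samples}\label{sec:lower}

In this section $n\ge4m$. We fix an algorithm that draws $s$ samples and, on every instance with $n$ jobs and $m$ machines, returns a $(1+\epsilon)$-approximation with probability at least $1-\gamma$. This covers adaptive algorithms that, with probability at least $1-\gamma$, are correct and stop within $s$ samples, since they can be cut off. Instances described with fewer than $n$ jobs are padded with jobs of size zero.

\subsection{Erasing Jobs at Random}

All our bounds compare an instance with a copy in which a few random jobs are erased. The proof is the standard second moment method for mixtures (see \citealp{is03}). We also use Theorem~4 of \citet{hoe63}: the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

\begin{lemma}\label{lem:erase}
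Let $I$ be an instance of total size $P$ with $N$ designated jobs, each of size $p=qP>0$. Let $1\le d\le N$ and $dq<1$. For a set $G$ of $d$ designated jobs, let $I_G$ be obtained from $I$ by giving these jobs size zero. Suppose that $\OPT(I)>(1+\epsilon)\OPT(I_G)$.
\begin{enumerate}[(a)]
\item If $d=1$, then $s\ge\frac{P-p}{p}\ln\big(1+\frac N{6\gamma}\big)$.
\item For every $d$, the number $\lambda=sq/(1-dq)^2$ satisfies $\frac{d^2}{N}(e^\lambda-1-Nq\lambda)\ge\frac L6$.
\end{enumerate}
\end{lemma}

\begin{proof}
The value $\OPT(I_G)$ does not depend on $G$. Fix $\tau$ with $(1+\epsilon)\OPT(I_G)<\tau<\OPT(I)$. For a sequence of $s$ samples, let $\phi\in[0,1]$ be the probability that the algorithm returns a number below $\tau$.

Choose $G$ uniformly at random and draw $s$ samples from $I_G$. With respect to $s$ samples from $I$, this sequence has density
\[
\Lambda=(1-dq)^{-s}\,\Pr\nolimits_G(\text{no sample lies in }G).
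\]
Taking expectations over samples from $I$, we have $\E\Lambda=1$, $\E\phi\le\gamma$ and $\E[\Lambda\phi]\ge1-\gamma$. The Cauchy--Schwarz inequality gives
\[
(1-2\gamma)^2\le\mathrm{Cov}(\Lambda,\phi)^2\le\gamma(1-\gamma)\,\mathrm{Var}(\Lambda).
\]
For $\gamma\le\frac13$ we have $(1-2\gamma)^2/(1-\gamma)\ge\frac16$. Together with the inequality $y^{1/6}\le\frac56+\frac y6$, this yields
\begin{equation}\label{eq:second}
\E[\Lambda^2]\ge1+\frac1{6\gamma}\ge e^{L/6}.
\end{equation}

Let $G,G'$ be independent uniform choices and let $Z=|G\cap G'|$. A sample from $I$ avoids $G\cup G'$ with probability $1-(2d-Z)q$. Therefore
\begin{equation}\label{eq:moment}
\E[\Lambda^2]=\E_Z\Big[\Big(\frac{1-(2d-Z)q}{(1-dq)^2}\Big)^s\Big]=\E_Z\Big[\Big(1+\frac{Zq-d^2q^2}{(1-dq)^2}\Big)^s\Big].
\end{equation}

Let $d=1$. With probability $1/N$ we have $Z=1$, and the base in \eqref{eq:moment} equals $1/(1-q)$. Otherwise the base lies in $[0,1]$. So \eqref{eq:second} gives $(1-q)^{-s}\ge1+N/(6\gamma)$. Since $1/(1-q)\le e^{p/(P-p)}$, part (a) follows.

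For general $d$, the variable $Z$ is hypergeometric, and Hoeffding's theorem gives
\[
\E[e^{\lambda Z}]\le\Big(1+\frac dN(e^\lambda-1)\Big)^d\le\exp\Big(\frac{d^2}N(e^\lambda-1)\Big).
\]
By \eqref{eq:moment}, $\E[\Lambda^2]\le e^{-\lambda d^2q}\,\E[e^{\lambda Z}]$. Part (b) now follows from \eqref{eq:second}.
\end{proof}

Jobs of size zero are only a convenience. Suppose that the algorithm is correct just on instances with positive processing times. Replace every zero by $\zeta>0$ and let $\zeta\to0$. The optimal makespans converge, and the distributions of the $s$ samples converge in total variation. So $\E\phi\le\gamma$ and $\E[\Lambda\phi]\ge1-\gamma$ still hold, and so does the lemma.

\subsection{The Cost of Finding the Large Jobs}

\begin{lemma}\label{lem:coupon}
We have $s\ge M-3m/\epsilon$.
\end{lemma}

\begin{proof}
We may assume $\epsilon<1$. We apply Lemma~\ref{lem:erase}(a), with designated jobs of a size $p$ slightly larger than $\theta$. In each case below, erasing one designated job leaves jobs that fill every machine to load exactly $1$. Thus $P-p=m$ and $\OPT(I_G)=1$, and we must check that $\OPT(I)>1+\epsilon$.
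\begin{enumerate}[(1)]
\item $\epsilon<\frac13$. Let $k$ be the largest integer with $(2k+1)\epsilon<1$ and $(k+1)m+1\le n$. Then $k\ge1$. Take $\epsilon<p\le1/(2k+1)$. The instance has $N=km+1$ jobs of size $p$ and $m$ jobs of size $1-kp$. If two of the latter share a machine, its load is at least $2-2kp\ge1+p$. Otherwise every machine has one of them, and some machine also has $k+1$ jobs of size $p$. Hence $\OPT(I)\ge1+p>1+\epsilon$.
\item $\frac13\le\epsilon<\frac12$. Take $\theta<p<\frac12$. The instance has $N=2m+1$ jobs of size $p$ and $m$ jobs of size $1-2p$. Then $\OPT(I)\ge3p>1+\epsilon$.
\item $\frac12\le\epsilon<1$. Take $\theta<p<1$. The instance has $N=m+1$ jobs of size $p$ and $m$ jobs of size $1-p$. Then $\OPT(I)\ge2p>1+\epsilon$.
\end{enumerate}
In case (1), the maximality of $k$ gives $(2k+3)\epsilon\ge1$ or $(k+2)m\ge n$, and so $N\ge\frac15\min\{n,m/\epsilon\}$. The same bound holds in the other two cases, where $N\ge m\ge m/(3\epsilon)$. Letting $p\downarrow\theta$ and using $6\gamma\le2$, we obtain
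\[
s\ge\frac m\theta\ln\frac N2\ge\frac m\theta\Big(\ln\min\Big\{n,\frac m\epsilon\Big\}-\ln10\Big)\ge M-\frac{3m}\epsilon .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:one}
We have $s\ge mL/(18\epsilon)$.
\end{lemma}

\begin{proof}
Take $m$ jobs of size $1$ and one designated job of size $3\epsilon$. Two jobs must share a machine, so $\OPT(I)\ge\max\{3\epsilon,\min\{2,1+3\epsilon\}\}>1+\epsilon$. Also $\OPT(I_G)=1$. Lemma~\ref{lem:erase}(a) and the second inequality in \eqref{eq:second} give $s\ge\frac m{3\epsilon}\ln(1+\frac1{6\gamma})\ge\frac{mL}{18\epsilon}$.
\end{proof}

\subsection{The Cost of Estimating the Total Load}

The first case of the next proof adapts the hard instances of \citet{bt22} for sums. The second case covers very small $\epsilon$.

\begin{lemma}\label{lem:sqrt}
We have $s\ge\sqrt{nL}/(300\epsilon)$.
\end{lemma}

\begin{proof}
If $n<50m^2L$, then $\sqrt{nL}<\sqrt{50}\,mL$ and Lemma~\ref{lem:one} suffices. So assume $n\ge50m^2L$. Let
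\[
k=\lfloor n/m\rfloor-1,\qquad N=km,\qquad\beta=\frac{5\epsilon}{4(1+\epsilon)}\le\frac58 .
\]
Then $N\ge n/2\ge25m^2L$, and in particular $\sqrt{NL}/m\ge5$.

The instance $I$ has $N$ designated jobs of size $1$ and $m$ further jobs of size $b\ge0$. We erase $d=rm$ designated jobs, where $r\le k$ is an integer. Both instances can be balanced perfectly, so $\OPT(I)=b+k$ and $\OPT(I_G)=b+k-r$. The ratio of these values is $1/(1-dq)$. We will choose $b$ and $r$ so that $\beta\le dq\le\frac34$. Then the ratio exceeds $1+\epsilon$, Lemma~\ref{lem:erase}(b) applies, and $s\ge\lambda/(16q)$.
\begin{enumerate}[(1)]
\item $\beta N\ge\sqrt{NL}$. Take $b=0$ and $r=\lceil\beta k\rceil$, so that $q=1/N$. Since $\beta k\ge5$, we have $\beta\le dq\le\frac65\beta\le\frac34$. Lemma~\ref{lem:erase}(b) gives
\[
e^\lambda-1-\lambda\ge\frac{NL}{6d^2}\ge y^2,\qquad\text{where } y=\frac{\sqrt{L/N}}{3\beta}\le\frac13 .
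\]
As $e^\lambda-1-\lambda\le\lambda^2$ on $[0,1]$, we get $\lambda\ge y$. Hence $s\ge\sqrt{NL}/(48\beta)$.
\item $\beta N<\sqrt{NL}$. Take $r=\lceil\sqrt{NL}/m\rceil$ and $b=r/\beta-k>0$. Then $dq=\beta$ and $\sqrt{NL}\le d\le\frac65\sqrt{NL}\le N$. Lemma~\ref{lem:erase}(b) gives $e^\lambda-1\ge NL/(6d^2)\ge\frac19$, so $\lambda\ge\frac1{10}$. Hence $s\ge d/(160\beta)\ge\sqrt{NL}/(160\beta)$.
\end{enumerate}
The claim follows from $\beta\le\frac54\epsilon$ and $N\ge n/2$.
\end{proof}

We are ready to prove the second main result.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tight}}]
The upper bound is Theorem~\ref{thm:upper}. Lemma~\ref{lem:coupon} gives $Q\ge M-3m/\epsilon$, and Lemmas~\ref{lem:one} and~\ref{lem:sqrt} give $\Delta\le318\,Q$. This proves the displayed inequalities.

Since $m/\epsilon\le\Delta$, we have $M\le Q+3\Delta$, and therefore $Q=\Theta(M+\Delta)$. We saw from \eqref{eq:logn} that $M+\Delta=O(\Phi)$. For $\epsilon<1$ we have $c(\epsilon)\ge2/(3\epsilon)$ and $\min\{n,m/\epsilon\}\ge m$, so $M+\Delta\ge\frac23\Phi$. This proves (i). For $\epsilon=1$ we have $M=0$, which proves (ii). Under the assumptions of (iii), $\ln\min\{n,m/\epsilon\}=(1+o(1))\ln m$ and $\Delta=o(m\ln m)$, which proves (iii).
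\end{proof}

\section{Application to Uniformly Related Machines}\label{sec:related}

Suppose now that machine $i$ has a known speed $v_i>0$, so that job $j$ takes time $p_j/v_i$ on it. Let $A'(N,m,\alpha)$ be the running time of a deterministic approximation scheme $A'$ for this problem on at most $N$ jobs, such as that of \citet{jan10}. The same samples suffice to approximate the optimal makespan.

\begin{theorem}
For $m$ uniformly related machines, there is an algorithm that is not given $n$ and, with probability at least $1-\gamma$, returns a $(1+\epsilon)$-approximation using $O(\Phi)$ samples and $O(\Phi)+A'(h,m,\epsilon/5)$ time, where $h=\min\{n,\lfloor10m/\epsilon\rfloor\}$. For $n\ge4m$ and $\epsilon<1$, this number of samples is optimal up to a constant factor, in the worst case over the speeds.
\end{theorem}

\begin{proof}
Let $\delta=\epsilon/5$, and compute a $(\delta,\frac12)$-sketch as in the proof of Theorem~\ref{thm:alg}. Since $\delta<\frac13$, its defining conditions do not involve $\OPT$ or the speeds. Define $x$ and $J$ using $\delta$ in place of $\epsilon$. By Proposition~\ref{prop:x}, $J$ contains all jobs larger than $x$, and $|J|\le h$.

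Run $A'$ on $J$ with accuracy $\delta$, and let $T_0$ be the resulting makespan. With $V=\sum_iv_i$, return
\[
T=(1+\delta)\max\{T_0,\tilde P/V\}.
\]
Since $P/V\le\OPT$, we have $T\le(1+\delta)^2\OPT\le(1+\epsilon)\OPT$.

To see that $\OPT\le T$, add the small jobs one at a time to any machine that then still finishes by time $T$. If some job fits nowhere, every machine $i$ already holds jobs of total size more than $v_iT-x$. By Proposition~\ref{prop:x}(b), this gives $P>VT-mx\ge(1+\delta)\tilde P-mx\ge P$, a contradiction.

Optimality follows from Theorem~\ref{thm:tight}(i), since equal speeds are a special case.
\end{proof}

\section{Conclusions}\label{sec:concl}

For $n\ge4m$ and every approximation ratio in $(1,2]$, we determined up to a constant factor how many weighted samples are needed to approximate the optimal makespan. For constant failure probability and ratios below $2$, the cost is the sum of two terms: order $\sqrt n/\epsilon$ for the total load, and order $(m\log m)/\epsilon$ for the large jobs. For fixed $\epsilon$, we also found the exact leading constant when the second term dominates. We have not determined the leading constant when the first term dominates, and we state no lower bounds for $n<4m$. It also remains open whether the jumps at ratios $\frac43$, $\frac32$ and $2$ persist for machines with different speeds.

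\begin{thebibliography}{99}

\bibitem[Batu et~al.(2009)]{bbs09}
T.~Batu, P.~Berenbrink, and C.~Sohler.
A sublinear-time approximation scheme for bin packing.
\emph{Theoretical Computer Science}, 410(47--49):5082--5092, 2009.

\bibitem[Beretta and T\v{e}tek(2022)]{bt22}
L.~Beretta and J.~T\v{e}tek.
Better sum estimation via weighted sampling.
In \emph{Proceedings of SODA}, 2022. arXiv:2110.14948.

\bibitem[Bhattacharya et~al.(2026)]{bmp26}
A.~Bhattacharya, S.~Mondal, and P.~Pradhan.
Almost instance optimal sum and moment estimation using weighted sampling.
arXiv:2610.08134, 2026.

\bibitem[Dagum et~al.(2000)]{dklr00}
P.~Dagum, R.~Karp, M.~Luby, and S.~Ross.
An optimal algorithm for Monte Carlo estimation.
\emph{SIAM Journal on Computing}, 29(5):1484--1496, 2000.

\bibitem[Fu et~al.(2026)]{fhz26}
B.~Fu, Y.~Huo, and H.~Zhao.
Minimizing makespan in sublinear time via weighted random sampling.
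arXiv:2602.04059, 2026.

\bibitem[Graham(1969)]{g69}
R.~L. Graham.
Bounds on multiprocessing timing anomalies.
\emph{SIAM Journal on Applied Mathematics}, 17(2):416--429, 1969.

\bibitem[Hochbaum and Shmoys(1987)]{hs87}
D.~S. Hochbaum and D.~B. Shmoys.
Using dual approximation algorithms for scheduling problems: theoretical and practical results.
\emph{Journal of the ACM}, 34(1):144--162, 1987.

\bibitem[Hoeffding(1963)]{hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Ingster and Suslina(2003)]{is03}
Yu.~I. Ingster and I.~A. Suslina.
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
Springer, 2003.

\bibitem[Jansen(2010)]{jan10}
K.~Jansen.
An EPTAS for scheduling jobs on uniform processors: using an MILP relaxation with a constant number of integral variables.
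\emph{SIAM Journal on Discrete Mathematics}, 24(2):457--485, 2010.

\bibitem[Jansen et~al.(2020)]{jkv20}
K.~Jansen, K.-M. Klein, and J.~Verschae.
Closing the gap for makespan scheduling via sparsification techniques.
\emph{Mathematics of Operations Research}, 45(4):1371--1392, 2020.

\bibitem[Motwani et~al.(2007)]{mpx07}
R.~Motwani, R.~Panigrahy, and Y.~Xu.
Estimating sum by weighted sampling.
In \emph{Proceedings of ICALP}, 2007.

\bibitem[Val\'erio de Carvalho(1999)]{vdc99}
J.~M. Val\'erio de Carvalho.
Exact solution of bin-packing problems using column generation and branch-and-bound.
\emph{Annals of Operations Research}, 86:629--659, 1999.

\end{thebibliography}

\end{document}
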